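\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cint}{C_{\mathrm{int}}}

\begin{document}

\title{The Capacity of Communication-Optimal Decentralized Secure Aggregation with Arbitrary Finite Key Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study decentralized secure aggregation when the keys are i.i.d.\ samples of an arbitrary joint distribution on finite alphabets. Each of $K$ users broadcasts one message, every user recovers the sum of the inputs exactly, and the leakage to each coalition in a given family must vanish. For every source, every finite field and every such family, we determine the largest number of sum bits per sample when the messages are asymptotically as short as the inputs. The answer is a single-letter formula. It is built from the \emph{relations} of the source, the tuples of local functions that always add up to zero, and it is a counterpart of the G\'acs--K\"orner theorem for zero-sum keys. If no $K-1$ users have a nonconstant relation, the same formula holds for interactive protocols with vanishing error and the same total communication. We also prove a uniqueness result that allows unlimited communication. If security is required against each single user, one bit of key entropy per user per sum bit suffices only when the source is an additive sharing of zero in the characteristic of the field. With or without the limit on communication, the capacity is therefore not a function of the joint entropies of the keys.
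\end{abstract}

\section{Introduction}

In federated learning~\cite{mcmahan}, many users train one model by repeatedly adding up their local updates. Secure aggregation~\cite{bonawitz} lets them do so without exposing any single update. Its information-theoretic form relies on correlated keys, and the central question is how much key is needed.

Zhao and Sun~\cite{zhaosun} answered this for a server, both when a dealer designs the keys and when every $G$ users share an independent groupwise key. Zhang \emph{et al.}~\cite{zhang} treated decentralized secure aggregation (DSA) with a dealer. There each user is both a receiver and a potential adversary. Li \emph{et al.}~\cite{li} solved DSA with symmetric groupwise keys and $T$ colluders. For $2\le G<K-T$, messages as short as the inputs suffice, and the optimal size of a group key is $(K-T-2)/\binom{K-T-1}{G}$ per input symbol. They also observed that users then store more key than a dealer would give them. More recently, Chou \emph{et al.}~\cite{chou} allowed controlled leakage, and Yi \emph{et al.}~\cite{yi} and Sun~\cite{sun} let the users create the correlation by communicating with each other.

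In these works the joint law of the keys is either chosen by the designer or is groupwise. The comparison in~\cite{li} between two kinds of keys suggests the general question: \emph{how much secure aggregation does a given correlation support?} For secret key agreement the corresponding answers are classical. Without discussion the capacity is the G\'acs--K\"orner common information~\cite{gk}. With unlimited discussion it is an explicit function of the joint entropies~\cite{maurer,ac,cn}. We know of no published counterpart for aggregation.

We answer the question for every finite memoryless source at the optimal communication rate, in the one-round model of~\cite{li} with vanishing leakage in place of zero leakage. The useful part of a source turns out to be algebraic, a phenomenon familiar from distributed computation of sums~\cite{km}. It consists of the local functions of one sample that add up to zero. These are the abelian embeddings of Bhangale, Khot and Minzer~\cite{bkm}, with values in the field of the inputs. Bhangale, Khot, Liu and Minzer~\cite{bklm} showed that, when a distribution has no abelian embedding, bounded functions of its samples can have constant correlation only through low-degree parts. We need a statement of another kind. It must tolerate $o(n)$ bits of side information on $n$ samples, and it must give an exact rate when embeddings exist.

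\subsection{Summary of Contributions}
\begin{itemize}
\item We give a single-letter formula for the capacity of one-round DSA with exact recovery and communication rate one, for every finite source and every family of coalitions (Theorem~\ref{thm:main}). Random sums of relations achieve it. Nonlinear or randomized encoders and a sublinear number of extra symbols gain nothing.
\item For sources in which no $K-1$ users have a nonconstant relation, we show that interaction and vanishing error gain nothing at this communication rate either (Theorem~\ref{thm:int}).
\item We show that, against single users, additive sharing is the only source that attains the dealer's individual key rate, even with unlimited interactive communication (Corollary~\ref{cor:unique}).
\end{itemize}

\textit{Paper Organization.} Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. Section~\ref{sec:ach} contains the scheme and Section~\ref{sec:conv} the converse proofs. Section~\ref{sec:concl} lists what remains open.

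\textit{Notation.} We write $[K]=\{1,\dots,K\}$, $X_{\Sc}=(X_k)_{k\in\Sc}$ and $X_{-k}=X_{[K]\setminus\{k\}}$. A symbol without a user index, such as $X$ or $W$, denotes the whole $K$-tuple. Functions of one letter act on sequences letter by letter. Logarithms are to base 2. The field $\Fq$ has characteristic $p$. The unit vectors of $\Fq^K$ are $\mathbf e_k$, the all-one vector is $\mathbf 1$, and $\lambda\cdot W=\sum_k\lambda_kW_k$.

\section{Problem Statement}\label{sec:model}

There are $K\ge3$ users. A \emph{key source} is a distribution $P$ of $Z=(Z_1,\dots,Z_K)$ on finite alphabets $\Zc_1,\dots,\Zc_K$. Its support is denoted by $\Omega$, and we assume that every letter of every alphabet occurs. User $k$ holds the component $Z_k^n$ of $n$ independent samples. It also holds an input $W_k$, uniform on $\Fq^L$. The inputs are independent of each other and of the keys. Let $\Sigma=\sum_kW_k$.

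User $k$ broadcasts a message $X_k\in\Fq^{L_X}$ computed from $(W_k,Z_k^n)$, possibly with private randomness. We require
\begin{equation}\label{eq:rec}
\mathrm{[Recovery]}\qquad H(\Sigma\mid X,W_k,Z_k^n)=0,\qquad k\in[K].
\end{equation}

\textbf{Security model.} Let $\mathfrak T$ be a nonempty family of \emph{coalitions} $\Tc\subset[K]$ with $|\Tc|\le K-2$. As $n\to\infty$, we require
\begin{equation}\label{eq:sec}
\mathrm{[Security]}\qquad I(W;X\mid\Sigma,W_\Tc,Z_\Tc^n)\to0,\qquad\Tc\in\mathfrak T.
\end{equation}
A coalition includes the receiving user. Thus the threshold setting of~\cite{li}, which we call \emph{$T$-collusion}, is the family of all sets with $1\le|\Tc|\le T+1$. The empty coalition stands for an observer without keys.

\textbf{Performance metrics.} The \emph{aggregation rate} is $R=L\log q/n$ and the \emph{communication rate} is $R_X=L_X/L$. Recovery forces $R_X\ge1$. The \emph{capacity} $C$ is the supremum of the limits of $R$ over sequences of schemes that satisfy \eqref{eq:rec} and \eqref{eq:sec} and have $R_X\to1$. It is $0$ if there is no such sequence.

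We also consider \emph{interactive protocols}. The users broadcast in turn, and each message may depend on the earlier ones. The transcript $F$ replaces $X$ in \eqref{eq:sec}. Each user must decode $\Sigma$ from $(F,W_k,Z_k^n)$ with error probability tending to zero. The resulting capacity is $\Cint$ if the transcript has at most $(1+o(1))KL$ symbols, and $C_\infty$ if its length is unrestricted. Clearly $C\le\Cint\le C_\infty$.

\begin{remark}[Key Rates]
Aggregation rate $R$ corresponds to the individual key rate $R_Z=\max_kH(Z_k)/R$. If one sample holds one bit for each group of users, it corresponds to the groupwise key rate $R_S=1/R$.
\end{remark}

\section{Main Result}\label{sec:main}

A \emph{relation} of the source is a tuple $r=(r_1,\dots,r_K)$ of functions $r_k:\Zc_k\to\Fq$ such that
\begin{equation}
r_1(z_1)+\dots+r_K(z_K)=0\qquad\text{for all }z\in\Omega.
\end{equation}
It is \emph{constant} if every $r_k$ is constant. The relations form a vector space $\Rc$, which depends on $P$ only through $\Omega$. For $\lambda\in\Fq^K$ and a subspace $\Lambda\subseteq\Fq^K$, define
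\begin{equation}
Y_\lambda(z)=\Big(\sum_k\lambda_kr_k(z_k)\Big)_{r\in\Rc},\qquad Y_\Lambda(z)=\big(Y_\lambda(z)\big)_{\lambda\in\Lambda}.
\end{equation}
Let $\Lambda_\Tc$ be the span of $\mathbf 1$ and the vectors $\mathbf e_k$, $k\in\Tc$. These are the combinations of inputs that $\Tc$ is entitled to know. For $\Lambda\supseteq\Lambda_\Tc$, put $d_\Tc(\Lambda)=\dim\Lambda-|\Tc|-1$.

\begin{theorem}\label{thm:main}
For every finite key source, every $\Fq$ and every family $\mathfrak T$, the capacity of one-round DSA with exact recovery, vanishing leakage and $R_X\to1$ is
\begin{equation}\label{eq:cap}
C=C^*\triangleq\min_{\Tc\in\mathfrak T}\ \min_{\Lambda\supsetneq\Lambda_\Tc}\ \frac{H\big(Y_\Lambda(Z)\mid Z_\Tc\big)}{d_\Tc(\Lambda)},
\end{equation}
where $\Lambda$ ranges over subspaces of $\Fq^K$. Every rate below $C^*$ is achieved with $L_X=L$ and exponentially small leakage. The converse holds even if the leakage is only $o(n)$.
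\end{theorem}

Call a source \emph{irredundant} if the marginal source of any $K-1$ users has only constant relations.

\begin{theorem}\label{thm:int}
For every irredundant source, every $\Fq$ and every $\mathfrak T$, we have $\Cint=C^*$.
\end{theorem}

\begin{corollary}\label{cor:unique}
Suppose that $\mathfrak T$ contains all singletons. Then $C_\infty\le\max_kH(Z_k)$. Equality holds if and only if, after each alphabet is relabeled, $Z$ is uniform on $\{z\in A^K:\sum_kz_k=0\}$ for a finite $\mathbb F_p$-vector space $A$.
\end{corollary}

We now interpret \eqref{eq:cap} and evaluate it for several sources.

\subsubsection{Interpretation}
Suppose that $X_k=W_k+N_k$ with masks that add up to zero. A coalition can form $\lambda\cdot X$ for all $\lambda\in\Lambda$. This gives $d_\Tc(\Lambda)$ combinations of inputs that must stay hidden. The converse shows that the only randomness available to hide them is $Y_\Lambda(Z^n)$, however the samples are processed.

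For two users a relation is a common function taken with opposite signs, and the right side of \eqref{eq:cap} with $\Tc=\emptyset$ is the G\'acs--K\"orner common information. In our scheme $\Sigma=\sum_kX_k$, so Theorem~\ref{thm:main} also holds when a server without keys must decode.

\subsubsection{Groupwise Keys}
A subspace $\Lambda\supsetneq\Lambda_\Tc$ defines a partition $\Pc$ of the users outside $\Tc$: users $i$ and $j$ share a block if $\lambda_i=\lambda_j$ for all $\lambda\in\Lambda$. We have $d_\Tc(\Lambda)\le|\Pc|-1$, and every partition with at least two blocks occurs with equality.

Let the source consist of independent keys $S_{\mathcal G}$ of any sizes, held by any groups $\mathcal G$. In a relation, the sum over one block is minus the sum over all other users. It therefore depends only on keys held both inside and outside the block. Conversely, any function of a key that meets two blocks gives a relation between two of its holders in different blocks. Hence
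\begin{equation}
C=\min_{\Tc\in\mathfrak T}\ \min_{\Pc}\ \frac{1}{|\Pc|-1}\sum_{\substack{\mathcal G\cap\Tc=\emptyset\\ \mathcal G\text{ meets at least two blocks}}}H(S_{\mathcal G}).
\end{equation}
Partition formulas of this kind are known for secret keys in pairwise models~\cite{pin}.

Now give one bit to each set of $G\ge2$ users. With $m$ honest users and block sizes $m_j$, the sum equals $\varphi(m)-\sum_j\varphi(m_j)$, where $\varphi(x)=\binom xG$. Since $\varphi(1)=0$ and $\varphi(x)/(x-1)$ is nondecreasing for $x\ge2$, we have $\sum_j\varphi(m_j)\le\frac{m-|\Pc|}{m-1}\varphi(m)$. The finest partition is thus optimal, and under $T$-collusion
\begin{equation}\label{eq:phi}
C=\frac{\varphi(K-T-1)}{K-T-2}.
\end{equation}
For $G<K-T$, this is the reciprocal of the key rate in~\cite{li}.

\subsubsection{A Shuffled Deck}
Deal $K$ distinct cards at random, one to each user. Such sources were used for key exchange in~\cite{fw}. Exchanging the cards of users $i$ and $j$ shows that $r_i-r_j$ is constant in every relation. So the relations are $r_k=f+b_k$, with $f$ arbitrary and suitable constants $b_k$. Given $Z_\Tc$, the variable $Y_\Lambda(Z)$ tells exactly which cards each block of $\Pc$ holds. The argument above applies with $\varphi(x)=\log x!$, and under $T$-collusion
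\begin{equation}
C=\frac{\log\big((K-T-1)!\big)}{K-T-2}
\end{equation}
over every field. If $K\to\infty$ with $T/K$ bounded away from $1$, then $R_Z=\log K/C\to1$, the dealer's value. By \eqref{eq:phi}, symmetric groupwise keys need $R_Z\ge2$.

\subsubsection{Impact of Algebraic Structure}\label{sec:group}
Let $Z$ be uniform on the solutions of $z_1z_2\cdots z_K=1$ in a finite group $\Gamma$. All joint entropies depend only on $|\Gamma|$. Subtract constants from a relation so that $r_k(1)=0$ for all $k$. Solutions with two nontrivial entries give $r_i(a)=-r_j(a^{-1})$ for $i\ne j$, so all $r_k$ coincide. Solutions with three nontrivial entries show that they are homomorphisms to the additive group of $\Fq$.

Let $A$ be the largest quotient of $\Gamma$ that is an $\mathbb F_p$-vector space. Taking $\Lambda$ to be spanned by $\Lambda_\Tc$ and one further $\mathbf e_k$ gives $C\le\log|A|$. The images of the keys in $A$ are an additive sharing of zero and can serve as masks. Hence
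\begin{equation}
C=\log|A|.
\end{equation}
For $p=2$, the groups $\mathbb Z_2^3$, the dihedral group of order $8$, and $\mathbb Z_8$ give $3$, $2$ and $1$ bits. For odd $p$ they all give $0$.

\subsubsection{Impact of Noise}
If $\Omega=\Zc_1\times\dots\times\Zc_K$, all relations are constant and $C=0$, however strong the correlation is.

Noise also shows that partitions do not suffice in \eqref{eq:cap}. Take $K=4$, $T=0$ and $q=5$. With probability $\epsilon>0$, let $Z$ be uniform on the zero-sum vectors of $\mathbb F_5^4$. Otherwise let it be uniform on those that also satisfy $z_2+2z_3+3z_4=0$. The support is that of the group source for $\mathbb Z_5$, so $Y_\lambda(Z)$ is equivalent to $\lambda\cdot Z$. The choice $\lambda=(0,1,2,3)$ shows that $C\to0$ as $\epsilon\to0$. In this limit any two keys are independent and determine the others. The minimum over subspaces spanned by $\Lambda_\Tc$ and indicators of blocks therefore tends to $\frac12\log5$.

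The deck, the group sources and both kinds of noisy source are irredundant, so Theorem~\ref{thm:int} applies to them.

\section{Achievable Scheme}\label{sec:ach}

\subsection{Motivating Examples}

\begin{example}[$K=3$, $T=0$, $q=2$, three cards]
Let $f(1)=0$ and $f(2)=f(3)=1$, and let $X_k=W_k+\sum_{t=1}^nf(Z_{k,t})$ with $L=1$. The masks cancel in every deal. If user 3 holds card 2 or card 3 in some deal, the mask of user 1 is uniform from its point of view. The leakage is therefore $3^{-n}$ bits. This scheme spends $n$ deals on one bit. The general scheme draws a new relation for every input symbol and every deal, and it protects almost $n$ bits.\hfill$\lozenge$
\end{example}

\begin{example}[$K=3$, $T=0$, $q=2$, shares modulo 4]\label{ex:z4}
Let $Z$ be uniform subject to $Z_1+Z_2+Z_3=0$ in $\mathbb Z_4$. The messages $X_k=W_k+(Z_k\bmod2)$ achieve one bit per sample. The source has the same entropies as two additive sharings over $\mathbb F_2$, which achieve two bits. Here, however, the high bits do not cancel because of the carry. Theorem~\ref{thm:main} says that no block code can use them at $R_X\to1$.\hfill$\lozenge$
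\end{example}

\subsection{Achievable Scheme for Arbitrary Sources}

Assume $C^*>0$. Fix $0<\epsilon<C^*/2$ and let $L=\lfloor n(C^*-2\epsilon)/\log q\rfloor$. Draw relations $r^{\ell,t}$, for $\ell\in[L]$ and $t\in[n]$, independently and uniformly from $\Rc$. Set
\begin{equation}
X_k=W_k+N_k,\qquad N_k(\ell)=\sum_{t=1}^nr_k^{\ell,t}(Z_{k,t}).
\end{equation}
Then $\sum_kX_k=\Sigma$ always, so \eqref{eq:rec} holds. For security we adapt the collision argument for privacy amplification~\cite{bbcm}. The map from keys to masks is not a universal hash, and its collision probabilities are governed by subspaces.

Fix $\Tc$, put $d=K-|\Tc|-1$, and condition on $Z_\Tc^n=b$. Then $N_\Tc$ is fixed and $\sum_kN_k=0$, so $N$ lies in a set of size $q^{dL}$. For $z^n,\tilde z^n\in\Omega^n$ that both extend $b$, let
\[
\Lambda(z^n,\tilde z^n)=\{\lambda\in\Fq^K:Y_\lambda(z^n)=Y_\lambda(\tilde z^n)\}.
\]
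This is a subspace containing $\Lambda_\Tc$. For each $\ell$, the difference between the vectors $(N_k(\ell))_k$ at $z^n$ and at $\tilde z^n$ is a linear function of $(r^{\ell,t})_t$. It is therefore uniform on a subspace of $\Fq^K$, whose annihilator is $\Lambda(z^n,\tilde z^n)$. Different $\ell$ are independent. The two sequences thus give the same masks with probability
\begin{equation}\label{eq:coll}
q^{-dL}\,q^{d_\Tc(\Lambda(z^n,\tilde z^n))L}.
\end{equation}

Write $H_\Lambda=H(Y_\Lambda(Z)\mid Z_\Tc)$. Call $z^n$ \emph{typical} if, for every $\Lambda$,
\[
\Pr\big[Y_\Lambda(Z^n)=Y_\Lambda(z^n)\mid Z_\Tc^n=z_\Tc^n\big]\le2^{-n(H_\Lambda-\epsilon)}.
\]
By Hoeffding's inequality, $Z^n$ is atypical with exponentially small probability. Let $\nu(x)$ be the conditional probability, given $b$, that $Z^n$ is typical and $N=x$. Its total mass $\alpha$ does not depend on the relations drawn. Let $s$ be the number of subspaces of $\Fq^K$. Grouping pairs of sequences by $\Lambda(z^n,\tilde z^n)$ and using \eqref{eq:coll}, we get
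\begin{equation}
\E\Big[q^{dL}\sum_x\nu(x)^2\Big]\le\alpha^2+\sum_{\Lambda\supsetneq\Lambda_\Tc}q^{d_\Tc(\Lambda)L}\,2^{-n(H_\Lambda-\epsilon)}\le\alpha^2+s2^{-n\epsilon}.
\end{equation}
The last step uses $H_\Lambda\ge d_\Tc(\Lambda)C^*$ and $d_\Tc(\Lambda)\ge1$. By the Cauchy--Schwarz inequality,
\[
\E\sum_x\big|\nu(x)-\alpha q^{-dL}\big|\le\sqrt{s2^{-n\epsilon}},
\]
where $x$ ranges over the $q^{dL}$ possible values.

Average over $b$, add the atypical mass, and sum over $\Tc\in\mathfrak T$. Some fixed choice of relations then makes $N$, given $Z_\Tc^n$, exponentially close to uniform in average total variation for every $\Tc$. Since $L=O(n)$, the continuity bound for entropy shows that $dL\log q-H(N\mid Z_\Tc^n)$ is exponentially small. Given $(\Sigma,W_\Tc,Z_\Tc^n)$, the tuple $X$ takes at most $q^{dL}$ values. Hence
\begin{equation}
I(W;X\mid\Sigma,W_\Tc,Z_\Tc^n)\le dL\log q-H(N\mid Z_\Tc^n),
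\end{equation}
which proves achievability. This bound holds for every input distribution that is independent of the keys.

\section{Converse}\label{sec:conv}

\subsection{Converse Proof of Example~\ref{ex:z4} for Additive Masks}

Consider first schemes $X_k=W_k+\phi_k(Z_k^n)$ with $\sum_k\phi_k=0$ on $\Omega^n$. Fix all samples but one, and let the remaining sample take the four values
\[
(0,0,0),\quad(1,3,0),\quad(1,0,3),\quad(2,3,3).
\]
Add the four resulting equations over $\mathbb F_2$. Every term cancels except two, and these say that $\phi_1$ does not change when a letter $0$ is replaced by $2$. Shifting all four points by $(1,3,0)$ does the same for $1$ and $3$. So $\phi_1$ depends only on the low bits, and $R\le1$ in the limit.

A general scheme has no explicit masks, and its $o(n)$ extra symbols destroy exact cancellation. We first develop an entropic meaning for ``does not change when a letter is replaced.''

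\subsection{Preliminary Lemmas}

All statements concern sequences indexed by $n$, with fixed one-letter alphabets and distributions. We consider schemes whose rate tends to a finite $R>0$, so $L=\Theta(n)$. This loses nothing, since adding unused samples lowers the rate.

Let $Q$ be a strictly positive distribution on a finite set $\Uc$, and let $U^n$ be a random element of $\Uc^n$, not necessarily i.i.d. For a function $v$ on $\Uc$ and a discrete random variable $M$, define the conditional divergence
\[
D_v(M)=\E\log\frac{\Pr(U^n\mid v(U^n),M)}{Q^n(U^n\mid v(U^n))}.
\]
Write $D(M)$ when $v$ is constant. The chain rule gives
\begin{equation}\label{eq:chain}
0\le D_v(M)\le D(M),\qquad D_v(M,N)=D_v(M)+I(N;U^n\mid v(U^n),M).
\end{equation}
We call $(U^n,F)$ \emph{almost memoryless} if $D(F)=o(n)$. For $U^n\sim Q^n$ this means $I(U^n;F)=o(n)$. In such a pair, a variable $N$ is \emph{carried by} $v$ if
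\[
H(N\mid v(U^n),F)=o(n).
\]
Let $v\wedge v'$ denote the finest common function of $v$ and $v'$. The next lemma is a version of the G\'acs--K\"orner theorem with zero-rate side information; see~\cite{gk,ac2}. We prove the form that we need.

\begin{lemma}\label{lem:gk}
If $N$ is carried by $v$ and by $v'$, then it is carried by $\bar v=v\wedge v'$.
\end{lemma}
\begin{IEEEproof}
Put $M=(F,N)$. By \eqref{eq:chain}, $D_v(M)$ and $D_{v'}(M)$ are $o(n)$.

For a distribution $\mu$ on $\Uc$, let $\delta_v(\mu)=\sum_u\mu(u)\log\frac{\mu(u\mid v(u))}{Q(u\mid v(u))}$. This is continuous and nonnegative, and it vanishes exactly when $\mu/Q$ is a function of $v$. So $\delta_{\bar v}$ vanishes wherever $\delta_v+\delta_{v'}$ does. By compactness, for each $\epsilon>0$ there is $c_\epsilon$ with $\delta_{\bar v}\le\epsilon+c_\epsilon(\delta_v+\delta_{v'})$.

Let $\mu_t$ be the conditional law of $U_t$ given $A_t=(M,U^{t-1},\bar v(U_{t+1}),\dots,\bar v(U_n))$. Since $\bar v$ is a function of $v$,
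\[
H(U^n\mid v(U^n),M)\le\sum_tH(U_t\mid v(U_t),A_t).
\]
The same holds for $v'$, and it holds with equality for $\bar v$. Thus $\sum_t\E\delta_v(\mu_t)\le D_v(M)$, likewise for $v'$, and $\sum_t\E\delta_{\bar v}(\mu_t)=D_{\bar v}(M)$. It follows that $D_{\bar v}(M)\le\epsilon n+o(n)$ for every $\epsilon$. By \eqref{eq:chain},
\[
H(N\mid\bar v(U^n),F)\le H(N\mid U^n,F)+D_{\bar v}(M)=o(n).
\]
\end{IEEEproof}

Say that $N$ \emph{ignores} a pair $(u,u')$ if it is carried by some $v$ with $v(u)=v(u')$. We will use three rules.
\begin{itemize}
\item[(a)] If $N$ is carried by some function, the pairs it ignores form an equivalence relation, and $N$ is carried by the map to the equivalence classes.
\item[(b)] If finitely many variables ignore $(u,u')$, so does any linear combination of them.
\item[(c)] If $N$ is carried by $v$ and ignores $(u,u')$, then it ignores $(v(u),v(u'))$ in the almost memoryless pair $(v(U^n),F)$.
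\end{itemize}
Rules (a) and (c) follow from Lemma~\ref{lem:gk}. For (b), use the tuple of the carrying functions.

Call two points of $\Omega$ \emph{adjacent} if they agree in some coordinate, and let $g(z)$ be the connected component of $z$. Then $g$ is the finest common function of the $K$ coordinates. The next lemma generalizes the four points used for Example~\ref{ex:z4}.

\begin{lemma}\label{lem:cert}
Let $\lambda$ not be a multiple of $\mathbf 1$, and let $z,z'\in\Omega$ satisfy $Y_\lambda(z)=Y_\lambda(z')$. Then $z$ and $z'$ lie in one component $\Omega_0$. Moreover, there are $c_\omega\in\Fq$, $\omega\in\Omega_0$, such that for all $k$ and all $a\in\Zc_k$,
\begin{equation}\label{eq:cert}
\sum_{\omega\in\Omega_0:\,\omega_k=a}c_\omega=\lambda_k\big(1_{\{z_k=a\}}-1_{\{z'_k=a\}}\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\Omega_0$ be the component of $z$, and choose $i,j$ with $\lambda_i\ne\lambda_j$. The indicator of $\Omega_0$ is a function of each coordinate. Giving it to user $i$ and its negative to user $j$ defines a relation. Hence $z'\in\Omega_0$.

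Assign to $\omega\in\Omega$ the vector $(1_{\{\omega_k=a\}})_{k,a}$. The annihilator of the span of these vectors is $\Rc$. By hypothesis, $\Rc$ annihilates the vector on the right side of \eqref{eq:cert}, so that vector lies in the span. Each equation $(k,a)$ involves points of one component only. The coefficients outside $\Omega_0$ may therefore be set to zero.
\end{IEEEproof}

\begin{lemma}\label{lem:rate}
Consider schemes of limiting rate $R$ with transcript $F$, leakage $o(n)$ and $I(Z^n;F)=o(n)$. Suppose that, in $(Z^n,F)$, the variable $\lambda\cdot W$ ignores $(z,z')$ for all $\lambda,z,z'$ as in Lemma~\ref{lem:cert}. Then $R\le C^*$.
\end{lemma}
\begin{IEEEproof}
Fix $\Tc$ and $\Lambda\supsetneq\Lambda_\Tc$, and let $d=d_\Tc(\Lambda)$. Let $\lambda^1,\dots,\lambda^d$ extend a basis of $\Lambda_\Tc$ to one of $\Lambda$. The variable $S=(\lambda^i\cdot W)_{i\le d}$ is uniform and independent of $B=(\Sigma,W_\Tc,Z_\Tc^n)$. By (a), it is carried by $Y_\Lambda$. Hence
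\[
dL\log q=I(S;F\mid B)+H(S\mid F,B)\le nH(Y_\Lambda(Z)\mid Z_\Tc)+o(n).
\]
\end{IEEEproof}

\subsection{General Converse Proof of Theorem~\ref{thm:main}}

Consider one-round schemes with exact recovery and $L_X=L+o(n)$. They decode correctly on every key sequence in $\Omega^n$. We may therefore run them on keys drawn i.i.d.\ from any distribution $P'$ with support $\Omega$. Such runs need not be secure, and we use security only under $P$.

\begin{lemma}\label{lem:public}
Under any such $P'$, the input $W_k$ is a function of $(X_k,Z_k^n)$, and
\[
I(X;Z^n)=o(n),\qquad H(\Sigma\mid X,g(Z^n))=o(n).
\]
\end{lemma}
\begin{IEEEproof}
If two inputs of user $k$ could produce the same message under the same key, another user could have the same view for two different sums. This proves the first claim. It gives $H(X\mid Z^n)\ge KL\log q$, while $H(X)\le KL_X\log q$. So $I(X;Z^n)=o(n)$. By \eqref{eq:rec}, $\Sigma$ is a function of $(X,Z_k^n)$ for each $k$. The last claim now follows from Lemma~\ref{lem:gk}.
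\end{IEEEproof}

The key step is to extract an additive mask from an arbitrary encoder. Given $Z_k^n$, let user $k$ simulate all other users. It draws their keys from the conditional law under $P'$, draws fresh uniform inputs $\tilde W_{-k}$, and computes their messages $\tilde X_{-k}$. Put
\[
\rho=\tilde X_{-k},\qquad N=\sum_{i\ne k}\tilde W_i.
\]
We call $(\rho,N)$ a \emph{rehearsal} under $P'$.

Suppose that $Z_k^n$ is i.i.d.\ with the $k$th marginal of $P'$, and that $X_k$ is computed from an independent uniform $W_k$. Then $(X_k,\rho)$ is a run of the scheme under $P'$ with sum $W_k+N$. Lemma~\ref{lem:public} gives
\begin{equation}\label{eq:reh}
I(\rho;Z_k^n)=o(n),\qquad H(W_k+N\mid X_k,\rho,g(Z^n))=o(n).
\end{equation}
Here $g(Z^n)$ is a function of $Z_k^n$. So \eqref{eq:reh} does not involve the true keys of the other users, and it holds whatever their distribution is. One rehearsal can thus serve several runs with different key distributions.

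Fix $\lambda,z,z'$, and take $\Omega_0$ and $c_\omega$ from Lemma~\ref{lem:cert}.

\textit{1) Coupled key sequences.} Let $\Uc=\Omega\cup\{*\}$. Obtain $Q$ from $P$ by moving half of the mass of $z$ to $*$, and let $U^n\sim Q^n$. For $\omega\in\Omega_0$, let $\pi_\omega:\Uc\to\Omega$ replace $*$ by $\omega$ and fix all other points. Then $\pi_\omega(U^n)$ is i.i.d.\ with a law $P_\omega$ whose support is $\Omega$, and $P_z=P$. Put $g(*)=g(z)$.

The part of $\pi_\omega(U^n)$ seen by user $k$ depends on $\omega$ only through $a=\omega_k$. For each pair $(k,a)$ that occurs in $\Omega_0$, choose one $\omega$ with $\omega_k=a$, and generate from that part a rehearsal $(\rho_{k,a},N_{k,a})$ under $P_\omega$. Also run the real scheme on $Z^n=\pi_z(U^n)$, with inputs $W$ and messages $X$. Do all of this independently given $U^n$.

Let $\boldsymbol\rho$ collect all $\rho_{k,a}$. By conditional independence, Lemma~\ref{lem:public} and \eqref{eq:reh},
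\[
I(X,\boldsymbol\rho;U^n)\le I(X;U^n)+\sum_{k,a}I(\rho_{k,a};U^n)=o(n).
\]
So $(U^n,(X,\boldsymbol\rho))$ is almost memoryless.

\textit{2) The masks nearly cancel.} For $\omega\in\Omega_0$, let $S_\omega=\sum_kN_{k,\omega_k}$. Make an auxiliary run on the keys $\pi_\omega(U^n)$, with fresh inputs $W'$, sum $\Sigma'$ and messages $X'$. Since
\[
S_\omega=\sum_k(W'_k+N_{k,\omega_k})-\Sigma',
\]
Lemma~\ref{lem:public} and \eqref{eq:reh} give $H(S_\omega\mid X',\boldsymbol\rho,g(U^n))=o(n)$. Given $U^n$, the messages $X'$ are independent of the rehearsals, so
\[
I(X';S_\omega\mid\boldsymbol\rho,g(U^n))\le I(X';U^n)=o(n).
\]
Hence $S_\omega$ is carried by $g$. By \eqref{eq:reh}, so is each $W_k+N_{k,z_k}$.

\textit{3) Elimination.} Equation \eqref{eq:cert} yields the identity
\begin{equation}
\lambda\cdot W=\sum_k\lambda_k(W_k+N_{k,z_k})-\sum_{\omega\in\Omega_0}c_\omega S_\omega-\sum_k\lambda_kN_{k,z'_k}.
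\end{equation}
The first two sums are carried by $g$, and $g(*)=g(z')$. By \eqref{eq:rec}, the mask of a rehearsal is a function of its simulated messages and the user's key. So the third sum is carried by $\pi_{z'}$, and $\pi_{z'}(*)=\pi_{z'}(z')$.

By (b), $\lambda\cdot W$ ignores $(*,z')$. It is also carried by $\pi_z$, by Lemma~\ref{lem:public}. By (c), there is a function $v$ on $\Omega$ with $v(z)=v(z')$ and
\[
H(\lambda\cdot W\mid v(Z^n),X,\boldsymbol\rho)=o(n).
\]
Finally, $I(\boldsymbol\rho;U^n,W,X)=I(\boldsymbol\rho;U^n)=o(n)$, so $\boldsymbol\rho$ can be dropped from the conditioning. Thus $\lambda\cdot W$ ignores $(z,z')$ in $(Z^n,X)$, and Lemma~\ref{lem:rate} completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:int}}

With interaction, the message of one user is no longer compatible with a rehearsal of the others. With vanishing error, we also cannot change the key distribution. We use conditionally independent copies instead, as in~\cite{zy}. The idea of eliminating one user by copying and then restricting to the diagonal is taken from the induction in~\cite{bklm}.

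\begin{lemma}\label{lem:irr}
Let $(Z^n,F)$ be almost memoryless for an irredundant source $P$. Let each $N_k\in\Fq^L$ be carried by the $k$th coordinate, and suppose that $H(\sum_kN_k\mid F)=o(n)$. Then $\lambda\cdot N$ ignores $(z,z')$ for all $\lambda,z,z'$ as in Lemma~\ref{lem:cert}.
\end{lemma}
\begin{IEEEproof}
We prove the lemma by induction on $K$, together with the following statement.

$(\mathrm A_K)$: If ``irredundant'' is replaced by ``has only constant relations,'' then $H(N_k\mid F)=o(n)$ for every $k$.

For $K=2$, such a source is connected and each $N_k$ is carried by both coordinates. So $(\mathrm A_2)$ follows from Lemma~\ref{lem:gk}. For $K\ge3$, the statement $(\mathrm A_K)$ follows from the lemma with $\lambda=\mathbf e_k$ and rule (a). It remains to deduce the lemma for $K\ge3$ from $(\mathrm A_{K-1})$.

\textit{1) One copy.} Fix a user $j$. Draw $(Z'^n,N')$ as a conditionally independent copy of $(Z^n,N)$ given $(F,Z_j^n,N_j)$. We call this \emph{copying over $j$}. Relative to the letter distribution $P(u)P(u'\mid u_j)$, it increases the divergence $D(F)$ by at most $D_v(F,N_j)$, where $v$ is the $j$th coordinate. This is $o(n)$ by \eqref{eq:chain}. So the two sequences, together with $F$, are almost memoryless.

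Let $\Delta_k=N_k-N'_k$. Then $\Delta_j=0$ and $H(\sum_{k\ne j}\Delta_k\mid F)=o(n)$. Let $E_t$ be a blank symbol if $Z_t=Z'_t$, and let $E_t=(Z_t,Z'_t)$ otherwise. Let $\hat P(u)$ be proportional to $P(u)P(u\mid u_j)$; its support is $\Omega$. Put $\hat Z_t=Z_t$ at the blanks, and draw $\hat Z_t$ independently from $\hat P$ elsewhere.

Given $(F,E^n)$, the divergence of $\hat Z^n$ from $\hat P^n$ equals $D_E(F)$ for the two sequences, which is $o(n)$. So $(\hat Z^n,(F,E^n))$ is almost memoryless. In this pair $\Delta_k$ is carried by the $k$th coordinate, because $(\hat Z_k^n,E^n)$ determines $(Z_k^n,Z_k'^n)$. The users other than $j$ have only constant relations. Applying $(\mathrm A_{K-1})$ to them gives
\begin{equation}\label{eq:diag}
H(\Delta_k\mid F,E^n)=o(n),\qquad k\in[K].
\end{equation}

\textit{2) A tree of copies.} The adjacency graph on $\Omega$ is connected, since otherwise two users would have a nonconstant relation. Take a rooted spanning tree, and label each edge by a coordinate in which its endpoints agree. Place $(Z^n,N)$ at the root. Generate each child by copying its parent over the label of their edge, conditionally independently of everything generated so far. Every $\omega\in\Omega$ then has a key sequence and variables $N^\omega$, which together with $F$ have the original joint law.

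One letter of the whole family is a map $h:\Omega\to\Omega$, where $h(\omega)$ is the letter in the copy at $\omega$. The alphabet consists of all maps with $h(\omega)_j=h(\omega')_j$ on each tree edge $\omega\omega'$ with label $j$. By the divergence bound in Step 1, the family is almost memoryless for a strictly positive law on this alphabet. The alphabet contains the identity map $\iota$ and, for each $u\in\Omega$, the constant map $\kappa_u$.

By \eqref{eq:diag}, the difference of $N_k$ across a tree edge ignores every pair of constant maps. Summing along a path shows the same for every difference $N_k^\omega-N_k^{\omega'}$. Now suppose that $\omega_k=\omega'_k$. The difference is carried by $h\mapsto(h(\omega)_k,h(\omega')_k)$, so it also ignores $(\iota,\kappa_\omega)$. By (a),
\begin{equation}\label{eq:close}
N_k^\omega-N_k^{\omega'}\text{ ignores }(\iota,\kappa_{z'})\text{ whenever }\omega_k=\omega'_k.
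\end{equation}

\textit{3) Elimination.} Consider
\[
J=\lambda\cdot N^z-\lambda\cdot N^{z'}-\sum_\omega c_\omega\sum_kN_k^\omega .
\]
By \eqref{eq:cert}, for each $(k,a)$ the coefficients of the variables $N_k^\omega$ with $\omega_k=a$ add up to zero. So $J$ is a linear combination of the differences in \eqref{eq:close}, and it ignores $(\iota,\kappa_{z'})$. Each $\sum_kN_k^\omega$ ignores all pairs. The variable $\lambda\cdot N^{z'}$ is carried by $h\mapsto h(z')$, so it ignores $(\iota,\kappa_{z'})$ too.

By (b), $\lambda\cdot N^z$ ignores $(\iota,\kappa_{z'})$. It is carried by $h\mapsto h(z)$, which sends this pair to $(z,z')$. Rule (c) finishes the proof.
\end{IEEEproof}

Now consider any interactive protocol with vanishing error. Given the inputs and keys, the probability of a transcript is a product of one factor per user. Given $(F,Z^n)$, the inputs are therefore independent, and the law of $W_k$ depends only on $(F,Z_k^n)$. Fano's inequality, applied at any other user, gives
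\begin{equation}\label{eq:fano}
H(W_k\mid F,Z_k^n)=H(W_k\mid F,Z^n,W_{-k})=o(n).
\end{equation}
Applying it at user $k$ then gives
\begin{equation}\label{eq:fano2}
H(\Sigma\mid F,Z_k^n)=o(n).
\end{equation}

If the transcript has at most $(1+o(1))KL$ symbols, then \eqref{eq:fano} implies
\[
I(F;Z^n)\le H(F)-I(F;W\mid Z^n)=o(n).
\]
An irredundant source is connected, so \eqref{eq:fano2} and Lemma~\ref{lem:gk} give $H(\Sigma\mid F)=o(n)$. Lemma~\ref{lem:irr} applies with $N=W$, and Lemma~\ref{lem:rate} gives $R\le C^*$. This proves Theorem~\ref{thm:int}.

\subsection{Proof of Corollary~\ref{cor:unique}}

Equations \eqref{eq:fano} and \eqref{eq:fano2} hold for transcripts of any length. Fix distinct $i,j$ and a set $\Sc\subseteq[K]\setminus\{i,j\}$. The inputs $W_\Sc$ are independent of $(\Sigma,W_j,Z_j^n)$. Security against $\{j\}$ and \eqref{eq:fano} give
\begin{equation}\label{eq:keys}
H(Z_\Sc^n\mid F,Z_j^n)\ge H(W_\Sc\mid F,Z_j^n)-o(n)\ge|\Sc|nR-o(n).
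\end{equation}
Taking $\Sc=\{k\}$ shows that $R\le H(Z_k)$ for every $k$. Additive sharing attains equality by Section~\ref{sec:group}.

Conversely, suppose that $C_\infty=\max_kH(Z_k)$. If this value is zero, take $A=\{0\}$. Otherwise a diagonal argument gives protocols with limiting rate $R=C_\infty$, and then $H(Z_k)=R$ for all $k$. By \eqref{eq:keys} for singletons, $H(Z_j^n\mid F)\ge nR-o(n)$ for every $j$. Adding \eqref{eq:keys} for $\Sc=[K]\setminus\{i,j\}$ gives
\begin{equation}\label{eq:indep}
H(Z_{-i}^n\mid F)\ge(K-1)nR-o(n).
\end{equation}
Thus any $K-1$ keys are independent, and the source is irredundant.

By \eqref{eq:fano} and \eqref{eq:fano2}, each of $(F,Z_i^n)$ and $(F,Z_{-i}^n)$ determines $W_i$ up to $o(n)$ bits. Public discussion with independent local randomness does not increase the mutual information across a cut~\cite{maurer,ac}. Treating the inputs as local randomness, we obtain
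\[
nI(Z_i;Z_{-i})\ge I(Z_i^n;Z_{-i}^n\mid F)\ge H(W_i\mid F)-o(n)\ge nR-o(n).
\]
So $Z_i$ is a function of $Z_{-i}$, and $H(Z)=(K-1)R$. Together with \eqref{eq:indep}, this forces $I(F;Z^n)=o(n)$, however long $F$ is.

As before, $H(\Sigma\mid F)=o(n)$ and Lemma~\ref{lem:irr} applies. With $\lambda=\mathbf e_k$, it shows that $W_k$ is carried by $Y_{\mathbf e_k}$. Since $H(W_k\mid F)\ge nR-o(n)$, we get $H(Y_{\mathbf e_k}(Z))\ge R=H(Z_k)$. Hence $Y_{\mathbf e_k}$ is an injective function of $z_k$. Relabel the alphabets by these functions. The keys now lie in one $\Fq$-vector space and add up to zero.

For $i\ne j$, the sum $Z_i+Z_j$ is part of a sum of $K-1$ independent keys, and that sum has entropy $R$. So $H(Z_i+Z_j)\le R=H(Z_i+Z_j\mid Z_j)$, which means that $Z_i+Z_j$ is independent of $Z_j$. Let $A_j$ be the additive group generated by the differences of values of $Z_j$. We have shown that the law of $Z_i$ is invariant under $A_j$, so $A_j\subseteq A_i$. All $A_j$ therefore equal one $\mathbb F_p$-vector space $A$, and each key is uniform on a coset of $A$. Subtracting one point of the support from $Z$ gives the stated form.

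\section{Conclusion}\label{sec:concl}

We determined the capacity of one-round DSA with exact recovery, vanishing leakage and optimal communication rate, for every finite memoryless key source and every family of coalitions. It is governed by the additive relations of a single sample. For irredundant sources the formula also covers interaction and vanishing error.

Two questions remain open. The first is whether $\Cint=C^*$ for all sources. The second is the value of $C_\infty$, which Corollary~\ref{cor:unique} shows is not determined by entropies. It can exceed $C$. In any group source, for example, two users obtain a pairwise key once the others publish their part of a sample.

\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
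\bibitem{bonawitz} K. Bonawitz \emph{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{Proc. ACM CCS}, 2017.
\bibitem{zhaosun} Y. Zhao and H. Sun, ``Secure summation: Capacity region, groupwise key, and feasibility,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.
\bibitem{zhang} X. Zhang, Z. Li, S. Li, K. Wan, D. W. K. Ng, and G. Caire, ``Information-theoretic secure aggregation in decentralized networks,'' arXiv:2601.17970, 2026.
\bibitem{li} Z. Li, X. Zhang, Y. Zhao, H. Chen, J. Fan, and G. Caire, ``The capacity of collusion-resilient decentralized secure aggregation with groupwise keys,'' arXiv:2511.14444, 2025.
\bibitem{chou} R. A. Chou, J. Kliewer, and A. Yener, ``Private sum computation: Trade-offs between communication, randomness, and privacy,'' arXiv:2602.06238, 2026.
\bibitem{yi} L. Yi, J. Zhu, K. Wan, and X. Tang, ``The capacity of information-theoretic secure aggregation in federated learning,'' arXiv:2606.07277, 2026.
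\bibitem{sun} H. Sun, ``The capacity of interactive secure summation,'' arXiv:2610.29954, 2026.
\bibitem{gk} P. G\'acs and J. K\"orner, ``Common information is far less than mutual information,'' \emph{Probl. Control Inf. Theory}, vol.~2, 1973.
\bibitem{maurer} U. M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{ac} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography. I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{cn} I. Csisz\'ar and P. Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
\bibitem{km} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
\bibitem{bkm} A. Bhangale, S. Khot, and D. Minzer, ``On approximability of satisfiable $k$-CSPs: I,'' in \emph{Proc. ACM STOC}, 2022.
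\bibitem{bklm} A. Bhangale, S. Khot, Y. P. Liu, and D. Minzer, ``On approximability of satisfiable $k$-CSPs: VII,'' preprint, 2024.
\bibitem{pin} S. Nitinawarat, C. Ye, A. Barg, P. Narayan, and A. Reznik, ``Secret key generation for a pairwise independent network model,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{fw} M. J. Fischer and R. N. Wright, ``Bounds on secret key exchange using a random deal of cards,'' \emph{J. Cryptology}, vol.~9, 1996.
\bibitem{bbcm} C. H. Bennett, G. Brassard, C. Cr\'epeau, and U. M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, 1995.
\bibitem{ac2} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography. II: CR capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{zy} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
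\end{thebibliography}

\end{document}
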